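\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2cm]{geometry}
\usepackage{enumerate}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}{Algorithm}

\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cl}{cl}
\newcommand{\setto}{\rightrightarrows}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\sS}{\mathsf{S}}
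\newcommand{\sC}{\mathsf{C}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sM}{\mathsf{M}}

\title{Worst-Case Linear Convergence of Deterministic Resolvent Splitting:\\ A Characterization and Order-Optimal Product-Space Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study monotone inclusions built from finitely many maximally monotone operators through sums, parallel sums and compositions with matrices. Each operator is subject to homogeneous quadratic inequalities, such as Lipschitz continuity or strong monotonicity. We show that one condition number $\kappa_*$ governs the worst-case convergence of the primal-dual pair. The product-space Douglas--Rachford operator is a contraction on every instance exactly when $\kappa_*$ is finite. In that case, a restarted variant with suitable stepsizes halves the error in $O(\kappa_*)$ parallel rounds of resolvent evaluations, with an absolute implied constant. Conversely, if $4<\kappa_*<\infty$, then in infinite dimensions no deterministic method has a worst-case factor per round below $1-4/\kappa_*$. We then specialize to indecomposable problems under strong monotonicity, cocoercivity, and Lipschitz continuity of the operators or their inverses. For sufficiently ill-conditioned constants, a finite propagation rule computes $\kappa_*$ up to factors that depend only on the linear coupling. It follows that every placement of these four hypotheses either makes Douglas--Rachford a contraction or, for suitable constants, allows arbitrarily slow convergence of every deterministic method.
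\end{abstract}

\section{Introduction}
Let $\cH$ be a real Hilbert space and let $V$ be a linear subspace of $\R^d=\R^{d_1}\times\dots\times\R^{d_n}$. Write $V_\cH=V\otimes\cH$ for the set of $x\in\cH^d$ that satisfy the linear equations defining $V$. This paper concerns the primal-dual inclusion
\begin{equation}\label{eq:P}
\text{find }(x,a)\in W_\cH:=V_\cH\times V_\cH^\perp\text{ such that }a_i\in A_i(x_i)\quad\forall i\in[n]:=\{1,\dots,n\},
\end{equation}
in which each $A_i:\cH^{d_i}\setto\cH^{d_i}$ is maximally monotone. We call $V$ the \emph{coupling}. The following two cases motivate the paper.

\begin{example}\label{ex:intro}
(a) If $V$ is the diagonal of $\R^n$, then \eqref{eq:P} asks for a zero $u$ of $A_1+\dots+A_n$, together with elements $a_i\in A_i(u)$ that sum to zero.

(b) Let $C$ be a nonzero matrix and let $B_1\Box\cdots\Box B_q:=(B_1^{-1}+\dots+B_q^{-1})^{-1}$ denote the parallel sum. The inclusion
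\begin{equation}\label{eq:PD}
0\in\sum_{i=1}^pA_i(u)+C^*(B_1\Box\cdots\Box B_q)(Cu)
\end{equation}
takes the form \eqref{eq:P} with $n=p+q$ and
\[
V=\Bigl\{(u,\dots,u,y_1,\dots,y_q):\sum_jy_j=Cu\Bigr\},\qquad
V^\perp=\Bigl\{(a_1,\dots,a_p,v,\dots,v):\sum_ia_i+C^*v=0\Bigr\}.
\]
For subdifferentials, it is the usual optimality system for minimizing $\sum_if_i(u)+(g_1\Box\cdots\Box g_q)(Cu)$, where $\Box$ now denotes infimal convolution.
\end{example}

The classical splitting method for \eqref{eq:P} is the Douglas--Rachford algorithm \cite{LM} in the product space, also known as the method of partial inverses \cite{Spingarn}. Given stepsizes $\gamma\in\R^n_{++}$, let $\Pi$ be the orthogonal projection onto $V_\cH$ for the squared norm $\sum_i\|z_i\|^2/\gamma_i$, and let $J_{\gamma A}(z):=(J_{\gamma_iA_i}(z_i))_{i\in[n]}$. The Peaceman--Rachford and Douglas--Rachford operators are
\begin{equation}\label{eq:DR}
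T_{\rm PR}:=(2\Pi-\Id)(2J_{\gamma A}-\Id),\qquad T_{\rm DR}:=\tfrac12(\Id+T_{\rm PR}).
\end{equation}

For a sum of two operators, several combinations of strong monotonicity, cocoercivity and Lipschitz continuity are known to give linear convergence, often with tight factors \cite{LM,Giselsson,MV,RTBG,BR,BRT}. For a sum of $n$ operators, Simi and Tam \cite{ST} proved that the splitting of Malitsky and Tam \cite{MT} is a contraction when $n-1$ operators are Lipschitz and either all of these, or the remaining one, are strongly monotone. They deduced a sufficient condition for Example~\ref{ex:intro}(b), observed that the two-operator theory does not apply in the product space, and asked about tight rates. Other work certifies rates for compositions through gain matrices \cite{QWC}, or uses semidefinite programming to design methods and to bound their certifiable rates \cite{BB,LS,MSJI}.

Two broader questions lie behind these results. Exactly which hypotheses make linear convergence possible? And how much can any other splitting improve on the product-space approach? We address both for hypotheses given by homogeneous quadratic inequalities on the increments of the individual operators. To a coupling and a family of such hypotheses we attach a condition number $\kappa_*\in[1,\infty]$, defined in \eqref{eq:kappa}, and prove the following.

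\begin{enumerate}[(1)]
\item The operator $T_{\rm DR}$ is a contraction on every instance if and only if $\kappa_*<\infty$ (Proposition~\ref{prop:equiv}). In this case the best worst-case factor $\rho_*$ of any deterministic method, per parallel round of resolvent evaluations, satisfies
\[
\frac1{5\kappa_*}\leq1-\rho_*\leq\frac4{\kappa_*}.
\]
A restarted Halpern iteration of $T_{\rm PR}$ with suitable stepsizes achieves the first inequality (Theorem~\ref{thm:main}). Thus one product-space algorithm has optimal order for every coupling and every such family of hypotheses, with constants that do not even depend on $n$.

\item Suppose that $V$ is indecomposable and that the hypotheses are chosen among strong monotonicity, cocoercivity, Lipschitz continuity and Lipschitz continuity of the inverse. Once the constants pass a threshold depending on $V$, a finite propagation rule gives $\kappa_*$ up to factors depending only on $V$. It also gives explicit stepsizes for which $T_{\rm DR}$ itself is optimal up to such factors (Theorem~\ref{thm:formula}).

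\item In the same setting, a combinatorial test decides whether a placement of the four hypotheses guarantees linear convergence. If the test fails then, for constants beyond the threshold, every deterministic method converges arbitrarily slowly on uniquely solvable instances (Corollary~\ref{cor:dichotomy}).
\end{enumerate}
Errors are always measured on the pair $(x,a)$, and the lower bounds use $\cH=\ell^2$. Linear algebra involving $V$ is not charged.

Several ingredients come from earlier work. Restarting under an error bound is a known way to accelerate fixed-point and primal-dual methods \cite{AHLL,PR}. The lower bounds in those papers range over all problems with a given sharpness or contraction constant, whereas ours must respect a prescribed coupling and prescribed hypotheses on each operator. We use the resisting oracle of Nemirovski and Yudin \cite{NY}, and a chain of overlapping blocks in the spirit of Woodworth and Srebro \cite{WS}. The separation argument in Lemma~\ref{lem:config} is modelled on the lossless S-procedure of robust control \cite{MeT,Shamma}. The step that connects these tools to ordinary stepsizes is Lemma~\ref{lem:steps}.

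Section~\ref{s:prel} fixes notation and the oracle model. Section~\ref{s:main} proves (1), and Section~\ref{s:comb} proves (2) and (3). Section~\ref{s:appl} lists all successful placements for Example~\ref{ex:intro}, and gives a problem whose optimal complexity has order $(L/\mu)^{n-2}$. Section~\ref{s:concl} records what remains open.

\section{Preliminaries}\label{s:prel}
We use the standard terminology of \cite{BC}. By Minty's theorem, a monotone operator $A$ is maximally monotone if and only if $\Id+A$ is surjective. Its resolvents $J_{\lambda A}=(\Id+\lambda A)^{-1}$, $\lambda>0$, are then nonexpansive with full domain.

The \emph{Gram matrix} of two vectors in a Hilbert space is
\[
\Gamma(x,a):=\begin{pmatrix}\|x\|^2&\langle x,a\rangle\\ \langle x,a\rangle&\|a\|^2\end{pmatrix}.
\]
It is additive over orthogonal direct sums. An \emph{admissible cone} is a closed convex cone $K\neq\{0\}$ of positive semidefinite $2\times2$ matrices with nonnegative off-diagonal entries. We write $\cA(K)$ for the class of maximally monotone operators $A$, on any real Hilbert space, such that
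\[
\Gamma(x-\bar x,a-\bar a)\in K\qquad\forall(x,a),(\bar x,\bar a)\in\gra A.
\]
Strong monotonicity, cocoercivity and Lipschitz continuity with given constants are linear inequalities in $\Gamma$. Every consistent combination of them therefore defines such a class.

A \emph{complex structure} is a linear isometry $S$ with $S^*=-S$. It lets $\nu\in\mathbb C$ act as $(\operatorname{Re}\nu)\Id+(\operatorname{Im}\nu)S$. For a linear map $N$ with $\|N\|\leq1$, let $\Lambda(N)$ be the operator with graph
\[
\bigl\{\bigl(\tfrac12(z+Nz),\tfrac12(z-Nz)\bigr):z\text{ arbitrary}\bigr\}.
\]
It is maximally monotone by Minty's theorem. If $N$ is a complex scalar, then so is every resolvent of $\Lambda(N)$. The next lemma is the realization argument from the theory of scaled relative graphs \cite{RHY}.

\begin{lemma}\label{lem:real}
Let $K$ be admissible, let $\mathcal G$ be a Hilbert space of positive even or infinite dimension, and let $x,a\in\mathcal G$ satisfy $\Gamma(x,a)\in K$. Then there are a complex structure on $\mathcal G$ and $\nu\in\mathbb C$ with $|\nu|\leq1$ such that $(x,a)\in\gra\Lambda(\nu)$. Moreover, $\Lambda(\nu)$ and $\Lambda(\bar\nu)$ belong to $\cA(K)$ for every complex structure on every Hilbert space.
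\end{lemma}
\begin{proof}
Suppose $(x,a)\neq0$ and put $z=x+a$, $w=x-a$. Since $\langle x,a\rangle\geq0$, we have $z\neq0$ and $\|w\|\leq\|z\|$. Choose a plane containing $z$ and $w$, and a complex structure that leaves it invariant. Then $w=\nu z$ with $|\nu|\leq1$. For any complex structure and any vector $z'$,
\[
\Gamma(z',\nu z')=\Gamma(z',\bar\nu z')=\|z'\|^2\begin{pmatrix}1&\operatorname{Re}\nu\\ \operatorname{Re}\nu&|\nu|^2\end{pmatrix}.
\]
Hence the Gram matrix of every point in the linear spaces $\gra\Lambda(\nu)$ and $\gra\Lambda(\bar\nu)$ is a nonnegative multiple of $\Gamma(x,a)$. If $(x,a)=0$, apply this argument to any nonzero pair with Gram matrix in $K$.
\end{proof}

\begin{lemma}\label{lem:sum}
Let $A^1,A^2,\ldots\in\cA(K)$, and suppose there are points $(x^t,a^t)\in\gra A^t$ with square-summable norms. Then $\bigoplus_tA^t\in\cA(K)$, and its resolvents act on each summand separately.
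\end{lemma}
\begin{proof}
The condition on Gram matrices holds because $K$ is a closed convex cone. For $\lambda>0$ we have $\|J_{\lambda A^t}(z^t)-x^t\|\leq\|z^t-x^t-\lambda a^t\|$. So the resolvents of the summands preserve square-summability, and Minty's theorem applies.
\end{proof}

\begin{theorem}[Halpern iteration]\label{thm:halpern}
Let $T$ be a nonexpansive map on a Hilbert space with a fixed point $z^*$. Given $y^0$, let $y^{j+1}=\frac1{j+2}y^0+\frac{j+1}{j+2}T(y^j)$. Then $\|y^m-T(y^m)\|\leq\frac2{m+1}\|y^0-z^*\|$ for all $m\geq1$.
\end{theorem}
\begin{proof}
This is \cite[Theorem~2.1]{Lieder}.
\end{proof}

From now on, fix a coupling $V$ and admissible cones $K_1,\dots,K_n$. An \emph{instance over $\cH$} is a problem \eqref{eq:P} with $A_i\in\cA(K_i)$ for all $i$. For $\xi=(x,a)\in\cH^d\times\cH^d$, write $\xi_i=(x_i,a_i)$ and set
\[
\cK_\cH:=\{\xi:\Gamma(\xi_i)\in K_i\ \forall i\in[n]\},\qquad
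\|\xi\|_\gamma^2:=\sum_{i=1}^n\Bigl(\frac1{\gamma_i}\|x_i\|^2+\gamma_i\|a_i\|^2\Bigr).
\]
With $\dist_\gamma$ denoting distance in this norm, the \emph{condition numbers} are
\begin{equation}\label{eq:kappa}
\kappa(\gamma):=\sup_{\cH}\ \sup_{\xi\in\cK_\cH\setminus\{0\}}\frac{\|\xi\|_\gamma}{\dist_\gamma(\xi,W_\cH)}\in[1,\infty],\qquad
\kappa_*:=\inf_{\gamma\in\R^n_{++}}\kappa(\gamma).
\end{equation}
The coordinates of the projection of $\xi$ onto $W_\cH$ are linear combinations of the $2d$ coordinates of $\xi$. It therefore suffices to take $\cH=\R^{2d}$ in \eqref{eq:kappa}. By equivalence of norms, finiteness of $\kappa(\gamma)$ does not depend on $\gamma$.

A \emph{deterministic method} knows $V$, $\cH$ and the cones, and proceeds in rounds. In each round it selects finitely many triples $(i,\lambda,z)$ with $\lambda>0$, and then receives the vectors $J_{\lambda A_i}(z)$. After $k\geq0$ rounds it outputs $\xi^k\in\cH^d\times\cH^d$. Queries and outputs may be arbitrary functions of the answers from earlier rounds. In particular, we impose no restriction on memory, lifting or stepsizes.

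\section{Optimal Linear Convergence in the Product Space}\label{s:main}
This section shows that $\kappa_*$ determines the order of the best linear rate. The main result is Theorem~\ref{thm:main}, and most of the work lies in its lower bound.

The substitution $(x_i,a_i)\mapsto(\gamma_i^{-1/2}x_i,\gamma_i^{1/2}a_i)$ turns \eqref{eq:P} into a problem of the same form, with a rescaled coupling and rescaled admissible cones. It turns \eqref{eq:DR} and $\|\cdot\|_\gamma$ into their counterparts for unit stepsizes. We refer to this as \emph{normalizing}. Contraction factors of $T_{\rm DR}$ always refer to the weighted norm that defines $\Pi$.

\begin{lemma}\label{lem:ident}
Take unit stepsizes and let $\xi(z):=(J_A(z),z-J_A(z))$. Then $z\mapsto\xi(z)$ maps the fixed points of $T_{\rm DR}$ bijectively onto the solutions of \eqref{eq:P}. For any $z,\bar z$, the pair $\Delta=(x,a):=\xi(z)-\xi(\bar z)$ lies in $\cK_\cH$ and satisfies
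\begin{align}
\|(\Id-T_{\rm PR})(z)-(\Id-T_{\rm PR})(\bar z)\|&=2\dist(\Delta,W_\cH),\label{eq:res}\\
\|T_{\rm DR}(z)-T_{\rm DR}(\bar z)\|^2&=\|\Delta\|^2-\dist(\Delta,W_\cH)^2,\label{eq:T}\\
\|\Delta\|^2\leq\|z-\bar z\|^2&=\|\Delta\|^2+2\langle x,a\rangle\leq2\|\Delta\|^2.\label{eq:z}
\end{align}
\end{lemma}
\begin{proof}
The map $z\mapsto\xi(z)$ is a bijection onto the graph of $A=A_1\times\dots\times A_n$. Put $\Pi^\perp=\Id-\Pi$. If $\xi(z)=(x',a')$, then $z=x'+a'$ and $T_{\rm PR}(z)=(\Pi-\Pi^\perp)(x'-a')$. Therefore
\[
z-T_{\rm PR}(z)=2(\Pi^\perp x'+\Pi a'),\qquad T_{\rm DR}(z)=\Pi x'+\Pi^\perp a'.
\]
All claims follow from these formulas, since $\dist(\Delta,W_\cH)^2=\|\Pi^\perp x\|^2+\|\Pi a\|^2$ and $\langle x,a\rangle\geq0$.
\end{proof}

\begin{proposition}\label{prop:equiv}
For any $\gamma\in\R^n_{++}$, the following are equivalent.
\begin{enumerate}[(i)]
\item $\kappa_*<\infty$.
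\item $T_{\rm DR}$ is a contraction for every instance over every $\cH$.
\item Every instance over every $\cH$ has at most one solution.
\end{enumerate}
When they hold, every instance has exactly one solution, and $T_{\rm DR}$ has contraction factor at most $\sqrt{1-\kappa(\gamma)^{-2}}$.
\end{proposition}
\begin{proof}
Normalize. Under (i), \eqref{eq:T} and \eqref{eq:z} give the stated factor, and hence (ii). By Banach's theorem and Lemma~\ref{lem:ident}, (ii) gives existence and uniqueness. If (i) fails, compactness of the unit sphere yields a nonzero $\xi\in\cK_\cH\cap W_\cH$ with $\cH=\R^{2d}$. Lemma~\ref{lem:real} provides operators $A_i\in\cA(K_i)$ whose graphs contain both $0$ and $\xi_i$. So (iii) fails.
\end{proof}

Stepsizes provide one parameter per operator, whereas a general inner product on the pair $(x_i,a_i)$ has three. The next lemma shows that the two extra parameters improve the condition number by at most an absolute factor. For positive definite $2\times2$ matrices $P_1,\dots,P_n$, write $\|\xi\|_P^2:=\sum_i\tr(P_i\Gamma(\xi_i))$.

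\begin{lemma}\label{lem:steps}
Let $\delta>0$ and $P_1,\dots,P_n\succ0$. Suppose that, for every $\cH$,
\begin{equation}\label{eq:Pbound}
\delta\|\xi\|_P\leq\|\xi-\eta\|_P\qquad\forall\xi\in\cK_\cH,\ \eta\in W_\cH.
\end{equation}
Then the stepsizes $\gamma_i:=\sqrt{(P_i)_{22}/(P_i)_{11}}$ satisfy $\kappa(\gamma)\leq2+2/\delta$.
\end{lemma}
\begin{proof}
After normalizing, each $P_i$ has equal diagonal entries. In the coordinates $z=x+a$ and $w=x-a$ we therefore have
\[
\|\xi\|_P^2=\sum_{i=1}^n\bigl(p_i^2\|z_i\|^2+q_i^2\|w_i\|^2\bigr)
\]
for some $p_i,q_i>0$. In these coordinates $W_\cH=\{z=Uw\}$, where $U:=2\Pi-\Id$ is a self-adjoint isometry. Let $D$ multiply the $i$th block by $\max\{p_i,q_i\}$.

Let $\cH=\R^{2d}$ and fix $\xi^0\in\cK_\cH$ with coordinates $(z^0,w^0)$. Lemma~\ref{lem:real} gives a block diagonal map $N$ with $Nz^0=w^0$, $\|N_i\|\leq1$ and $\Lambda(N_i),\Lambda(N_i^*)\in\cA(K_i)$. For arbitrary $z$, apply \eqref{eq:Pbound} to the points $\xi$ and $\eta$ with coordinates $(z,Nz)$ and $(UNz,Nz)$. Since $\|N_iz_i\|\leq\|z_i\|$, we have $\|DNz\|\leq\|\xi\|_P$. Thus
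\[
\delta\|DNz\|\leq\delta\|\xi\|_P\leq\|\xi-\eta\|_P\leq\|D(\Id-UN)z\|.
\]
The last two inequalities show that $\Id-UN$ is injective, and hence invertible. The whole display then shows that
\[
E(N):=N(\Id-UN)^{-1}\quad\text{satisfies}\quad\|DE(N)D^{-1}\|\leq1/\delta.
\]
The same argument applies to $N^*$. Because $U$ is self-adjoint,
\[
E(N)^*=(\Id-N^*U)^{-1}N^*=N^*(\Id-UN^*)^{-1}=E(N^*).
\]
Now $\|E(N)\|^2$ is the spectral radius of $E(N^*)E(N)$, which is unchanged by conjugation with $D$. Consequently,
\[
\|E(N)\|^2\leq\|DE(N^*)D^{-1}\|\,\|DE(N)D^{-1}\|\leq1/\delta^2.
\]
Put $e:=z^0-UNz^0$. As in \eqref{eq:res}, $\|e\|=2\dist(\xi^0,W_\cH)$. Since $z^0=e+UE(N)e$, we obtain
\[
\|\xi^0\|\leq\|z^0\|\leq(1+1/\delta)\|e\|=(2+2/\delta)\dist(\xi^0,W_\cH).\qedhere
\]
\end{proof}

We can now pass from the failure of all stepsizes to a single point of $W_\cH$ that nearly satisfies the hypotheses. The error in each block will be small relative to that block.

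\begin{lemma}\label{lem:config}
Suppose $4<\kappa_*<\infty$ and let $\rho:=1-4/\kappa_*$. Then there are $\eta\in W_{\ell^2}\setminus\{0\}$ and $G_i\in K_i$ such that
\begin{equation}\label{eq:sandwich}
\rho^2\,\Gamma(\eta_i)\preceq G_i\preceq\Gamma(\eta_i)\qquad\forall i\in[n].
\end{equation}
\end{lemma}
\begin{proof}
Set $\delta:=2/(\kappa_*-2)\in(0,1)$. Let $\Omega$ be the set of all tuples
\[
\bigl(\Gamma(\xi_i-\eta_i)-\delta^2\Gamma(\xi_i)\bigr)_{i\in[n]}\quad\text{with}\quad\xi\in\cK_\cH,\ \eta\in W_\cH,\ \|\xi\|^2+\|\eta\|^2=1,
\]
where $\cH$ is arbitrary. It is compact, because $\cH=\R^{4d}$ suffices. It is convex, as one sees by taking direct sums with weights $\sqrt\theta$ and $\sqrt{1-\theta}$.

Suppose that $\Omega$ contains no tuple of negative semidefinite matrices. Strictly separating $\Omega$ from the closed convex cone of such tuples gives $P_i\succeq0$ such that $\sum_i\tr(P_iZ_i)$ has a positive minimum over $Z\in\Omega$. By compactness, this remains true after adding a small multiple of the identity to each $P_i$, so we may assume $P_i\succ0$. By homogeneity, there is $\epsilon>0$ with
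\[
\|\xi-\eta\|_P^2\geq\delta^2\|\xi\|_P^2+\epsilon\|\xi\|^2\qquad\forall\xi\in\cK_\cH,\ \eta\in W_\cH.
\]
Hence \eqref{eq:Pbound} holds for some $\delta'>\delta$. Lemma~\ref{lem:steps} gives $\kappa_*\leq2+2/\delta'<\kappa_*$, a contradiction.

Thus there are $\xi\in\cK_{\ell^2}$ and $\eta\in W_{\ell^2}$, not both zero, with $\Gamma(\xi_i-\eta_i)\preceq\delta^2\Gamma(\xi_i)$ for all $i$. The quadratic form of $\Gamma(x,a)$ is $(s,t)\mapsto\|sx+ta\|^2$, so the triangle inequality gives
\[
(1-\delta)^2\Gamma(\xi_i)\preceq\Gamma(\eta_i)\preceq(1+\delta)^2\Gamma(\xi_i).
\]
In particular $\eta\neq0$. Take $G_i:=(1-\delta)^2\Gamma(\xi_i)$ and note that $(1-\delta)/(1+\delta)=\rho$.
\end{proof}

Let $\cH_0:=\bigoplus_{t\geq1}\ell^2$, and let $Q_k$ be the projection onto its first $k$ summands, with $Q_0=0$. We let $Q_k$ act coordinatewise on powers of $\cH_0$. An instance over $\cH_0$ is a \emph{chain} if
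\[
J_{\lambda A_i}(\ran Q_k)\subseteq\ran Q_{k+1}\qquad\forall i\in[n],\ \lambda>0,\ k\geq0.
\]

\begin{lemma}\label{lem:chain}
Suppose $4<\kappa_*<\infty$ and let $\rho:=1-4/\kappa_*$. Then there is a chain whose unique solution $\xi^\circ$ has any prescribed positive norm and satisfies $\|(\Id-Q_k)\xi^\circ\|_\gamma=\rho^k\|\xi^\circ\|_\gamma$ for all $k$ and $\gamma$.
\end{lemma}
\begin{proof}
Take $\eta$ and $G_i$ from Lemma~\ref{lem:config}, and put $\xi^\circ:=(\rho\eta,\rho^2\eta,\dots)\in W_{\cH_0}$. This point has the required tails. Rescaling $\eta$ and the $G_i$ gives it the required norm.

Fix $i$ and define the positive semidefinite matrices
\[
G':=\frac{\Gamma(\eta_i)-G_i}{1-\rho^2},\qquad G'':=\frac{G_i-\rho^2\Gamma(\eta_i)}{1-\rho^2}.
\]
Then $G'+G''=\Gamma(\eta_i)$ and $\rho^2G'+G''=G_i$. Split $(\ell^2)^{d_i}=F'\oplus F''$ into orthogonal infinite-dimensional subspaces. Choose a pair $\eta'$ in $F'$ with Gram matrix $G'$, and a pair $\eta''$ in $F''$ with Gram matrix $G''$. The pairs $\eta'+\eta''$ and $\eta_i$ have the same Gram matrix. After applying an orthogonal transformation to the splitting, we may therefore assume that $\eta_i=\eta'+\eta''$.

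Let $F_t'$ and $F_t''$ be the copies of $F'$ and $F''$ in the $t$th summand. Then $\cH_0^{d_i}$ is the orthogonal sum of
\[
\mathcal G_0:=F_1',\qquad\mathcal G_t:=F_t''\oplus F_{t+1}'\quad(t\geq1).
\]
For $t\geq1$, the component of $\xi_i^\circ$ in $\mathcal G_t$ has Gram matrix $\rho^{2t}G''+\rho^{2t+2}G'=\rho^{2t}G_i\in K_i$. By Lemma~\ref{lem:real}, some operator on $\mathcal G_t$ in $\cA(K_i)$ has both this component and the origin in its graph. On $\mathcal G_0$, take any operator in $\cA(K_i)$ and translate its graph so that it contains $\rho\eta'$. Let $A_i$ be the direct sum of these operators.

By Lemma~\ref{lem:sum}, $A_i\in\cA(K_i)$. Since $\xi_i^\circ\in\gra A_i$ for all $i$, the point $\xi^\circ$ is a solution, and it is unique by Proposition~\ref{prop:equiv}. For $t\geq1$, the resolvents on $\mathcal G_t$ fix the origin. Hence $J_{\lambda A_i}$ preserves $\mathcal G_0\oplus\dots\oplus\mathcal G_k$. This subspace contains $\ran Q_k$ and is contained in $\ran Q_{k+1}$.
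\end{proof}

A general method may query points outside the span of its earlier answers. The resisting oracle removes this advantage.

\begin{lemma}\label{lem:resist}
Suppose that a chain has a unique solution $\xi^\circ$, and that some admissible cones $K_i'\subseteq K_i$ have a finite condition number for the coupling $V$. For every deterministic method over $\ell^2$, there is an instance with a unique solution $\xi^*$ such that
\[
\|\xi^*\|_\gamma=\|\xi^\circ\|_\gamma\quad\text{and}\quad\|\xi^k-\xi^*\|_\gamma\geq\|(\Id-Q_k)\xi^\circ\|_\gamma\qquad\forall k\geq0,\ \gamma\in\R^n_{++}.
\]
\end{lemma}
\begin{proof}
Fix a complex structure on $\ell^2$, and use Lemma~\ref{lem:real} to choose $\nu_i$ with $\Lambda(\nu_i)\in\cA(K_i')$. We shall choose mutually orthogonal closed complex subspaces $H_1,H_2,\ldots\subseteq\ell^2$, each with a real isometry from the corresponding summand of $\cH_0$ onto it. The instance is the resulting copy of the chain over $\bigoplus_tH_t$, in direct sum with the operators $\Lambda(\nu_i)$ over $Z:=(\bigoplus_tH_t)^\perp$. The second instance has only the zero solution, by Proposition~\ref{prop:equiv}. So the copy $\xi^*$ of $\xi^\circ$ is the unique solution.

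Choose $H_t$ after the method has announced the queries of round $t$. Take it orthogonal to $H_1,\dots,H_{t-1}$ and to the finitely many coordinates of all queries and outputs announced so far. Keep the codimension of $H_1\oplus\dots\oplus H_t$ infinite, so that the construction can continue.

Whatever the later choices are, a query in round $t$ has the form $z'+z''$, where $z'$ has coordinates in $H_1\oplus\dots\oplus H_{t-1}$ and $z''$ has coordinates in $Z$. By the chain property, the answer for $z'$ depends only on the first $t$ isometries. The answer for $z''$ is a known complex multiple of $z''$. Thus round $t$ can be answered consistently with the final instance. Finally, the coordinates of $\xi^k$ are orthogonal to $H_t$ for all $t>k$, which gives the inequality.
\end{proof}

The matching upper bound is achieved by the following algorithm.

\begin{algorithm}[Restarted Halpern--Peaceman--Rachford]\label{alg}
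Choose $\gamma$ with $\kappa(\gamma)<\infty$. Set $m:=\lfloor4\kappa(\gamma)\rfloor$ and $z^0:=0$. For $r=0,1,\dots$, compute
\[
y^0:=z^r,\qquad y^{j+1}:=\frac1{j+2}z^r+\frac{j+1}{j+2}T_{\rm PR}(y^j)\quad(0\leq j<m),\qquad z^{r+1}:=y^m.
\]
After $k$ evaluations of $T_{\rm PR}$, output $\xi^k:=\bigl(\Pi z^r,\gamma^{-1}(z^r-\Pi z^r)\bigr)$ with $r=\lfloor k/m\rfloor$, where $\gamma^{-1}$ acts blockwise.
\end{algorithm}

Each evaluation of $T_{\rm PR}$ is one round and uses each resolvent once. When $\kappa_*<\infty$, let $\rho_*$ be the infimum of those $\rho>0$ for which some deterministic method satisfies $\|\xi^k-\xi^*\|=O(\rho^k)$ on every instance over $\ell^2$. The implied constant may depend on the instance.

\begin{theorem}\label{thm:main}
Let $V$ be any coupling and let $K_1,\dots,K_n$ be admissible cones with $\kappa_*<\infty$.
\begin{enumerate}[(i)]
\item For every $\gamma$, and every instance over every $\cH$, Algorithm~\ref{alg} satisfies
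\[
\|\xi^k-\xi^*\|_\gamma\leq\exp\Bigl(1-\frac k{4\kappa(\gamma)}\Bigr)\|\xi^*\|_\gamma\qquad\forall k\geq0.
\]
\item If $\kappa_*>4$, then for every deterministic method there is an instance over $\ell^2$, with solution $\xi^*\neq0$, such that
\[
\|\xi^k-\xi^*\|_\gamma\geq\Bigl(1-\frac4{\kappa_*}\Bigr)^k\|\xi^*\|_\gamma\qquad\forall k\geq0,\ \gamma\in\R^n_{++}.
\]
\end{enumerate}
Consequently, $\frac1{5\kappa_*}\leq1-\rho_*\leq\frac4{\kappa_*}$.
\end{theorem}
\begin{proof}
(i): Normalize, write $\kappa=\kappa(\gamma)$, and let $z^*=x^*+a^*$ be the fixed point. By \eqref{eq:z}, \eqref{eq:kappa} and \eqref{eq:res},
\[
\|z-z^*\|\leq\frac\kappa{\sqrt2}\|z-T_{\rm PR}(z)\|\qquad\forall z.
\]
The operator $T_{\rm PR}$ is nonexpansive and $m+1>4\kappa$. Theorem~\ref{thm:halpern} therefore gives
\[
\|z^{r+1}-z^*\|\leq\frac{\sqrt2\,\kappa}{m+1}\|z^r-z^*\|\leq e^{-1}\|z^r-z^*\|.
\]
Since $\xi^*=(\Pi z^*,\Pi^\perp z^*)$, we have $\|\xi^k-\xi^*\|=\|z^r-z^*\|$ and $\|\xi^*\|=\|z^*\|$. It remains to note that $r\geq k/(4\kappa)-1$.

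(ii): Combine Lemma~\ref{lem:chain} with Lemma~\ref{lem:resist}, taking $K_i'=K_i$.

Letting $\kappa(\gamma)\to\kappa_*$ in (i) gives $1-\rho_*\geq1-e^{-1/(4\kappa_*)}>1/(4\kappa_*+1)\geq1/(5\kappa_*)$. The other bound follows from (ii) if $\kappa_*>4$, and is trivial otherwise.
\end{proof}

A method that evaluates $k$ resolvents in total uses at most $k$ rounds. So for large $\kappa_*$, and with $\kappa(\gamma)$ close to $\kappa_*$, Algorithm~\ref{alg} is also optimal within a factor $O(n)$ in the total number of evaluations.

\begin{remark}[Convex minimization]\label{rem:convex}
Let $0\leq\mu<L\leq\infty$, and suppose that $K_i$ is defined by $\langle x-a/L,a-\mu x\rangle\geq0$. Then $\cA(K_i)$ contains the subdifferentials of proper lsc $\mu$-strongly convex functions that are $L$-smooth, where $L=\infty$ imposes no smoothness. Theorem~\ref{thm:main} remains valid if $A_i$ is required to be such a subdifferential.

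Only (ii) needs an argument. On $\mathcal G_0$ and $Z$, use $\mu\Id$, translated on $\mathcal G_0$. On $\mathcal G_t$, let $(x,a)$ be the pair to be realized, and change variables to $(\tilde x,\tilde a)=(x-a/L,a-\mu x)$. Since $\|\tilde x-\tilde a\|\leq\|\tilde x+\tilde a\|$, some multiple $N$ of a self-adjoint isometry has $\|N\|\leq1$ and $(\tilde x,\tilde a)\in\gra\Lambda(N)$. On each eigenspace of $N$, this graph consists of pairs $(sz,(1-s)z)$ with a fixed $s\in[0,1]$. In the original variables it is multiplication by
\[
\frac{1-s+\mu s}{s+(1-s)/L}\in[\mu,L],
\]
where the value $\infty$ stands for the normal cone of $\{0\}$. The direct sum of these operators is a subdifferential of the required kind.
\end{remark}

\section{Linear Convergence under the Four Standard Hypotheses}\label{s:comb}
We now compute $\kappa_*$ for the hypotheses most often used in practice. Call $V$ \emph{indecomposable} if there is no nonempty proper subset $I\subset[n]$ such that $V$ is invariant under the projection onto the blocks in $I$. If such a subset exists, then \eqref{eq:P} separates into two independent problems.

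\begin{assumption}\label{ass}
We have $n\geq2$ and $V$ is indecomposable. The cone $K_i$ is defined by
\begin{equation}\label{eq:four}
\langle x,a\rangle\geq\mu_i\|x\|^2,\qquad\langle x,a\rangle\geq\beta_i\|a\|^2,\qquad\|a\|\leq L_i\|x\|,\qquad\|x\|\leq M_i\|a\|.
\end{equation}
The \emph{parameters} $1/\mu_i$, $1/\beta_i$, $L_i$, $M_i$ lie in $[1,\infty]$. An infinite parameter means that the corresponding hypothesis is absent, although monotonicity is always assumed.
\end{assumption}

The inequalities express strong monotonicity, cocoercivity, Lipschitz continuity, and Lipschitz continuity of the inverse. The identity satisfies all four, so $K_i$ is admissible. For $I\subseteq[n]$, define
\[
\cl I:=\{j\in[n]:\text{every }x\in V\text{ with }x_i=0\text{ for all }i\in I\text{ has }x_j=0\},
\]
and define $\cl^\perp I$ in the same way from $V^\perp$. Both $V$ and $V^\perp$ are indecomposable, so $\cl\emptyset=\cl^\perp\emptyset=\emptyset$.

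Starting from $X_j^0:=1/\mu_j$ and $Y_j^0:=1/\beta_j$, we propagate \emph{labels} in $[1,\infty]$ by the rule
\begin{equation}\label{eq:labels}
X_j^{m+1}:=\min\Bigl\{M_j^2Y_j^m,\ \min_{I:\,j\in\cl I}\max_{i\in I}X_i^m\Bigr\},\qquad
Y_j^{m+1}:=\min\Bigl\{L_j^2X_j^m,\ \min_{I:\,j\in\cl^\perp I}\max_{i\in I}Y_i^m\Bigr\}.
\end{equation}
The choice $I=\{j\}$ shows that the labels do not increase. Only sublevel sets $I$ of the current labels need to be tested, so each step takes polynomially many rank computations. Set
\[
X_j:=X_j^{2n},\qquad Y_j:=Y_j^{2n},\qquad\Phi:=\max_{j\in[n]}\sqrt{X_jY_j}.
\]

\begin{lemma}\label{lem:labels}
Under Assumption~\ref{ass}, $(X,Y)$ is the largest element of $[1,\infty]^{2n}$ such that, for all $j$,
\begin{equation}\label{eq:fixed}
\begin{aligned}
&X_j\leq1/\mu_j,&&X_j\leq M_j^2Y_j,&&j\notin\cl\{i:X_i<X_j\},\\
&Y_j\leq1/\beta_j,&&Y_j\leq L_j^2X_j,&&j\notin\cl^\perp\{i:Y_i<Y_j\}.
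\end{aligned}
\end{equation}
The number $\Phi\in[1,\infty]$ is a continuous nondecreasing function of the parameters. If all parameters are at least $b\geq1$, dividing them by $b$ reduces $\Phi$ by a factor of at most $b^{4n+1}$.
\end{lemma}
\begin{proof}
Unrolling \eqref{eq:labels} expresses a label at step $m$ as the least value of a derivation tree of depth at most $m$. Each node carries one of the $2n$ label names. A leaf has the initial value of its label. Any other node has either the largest value among its children, or the value of its only child times some $L_j^2$ or $M_j^2$. Thus a node has value at least that of each descendant. If a name repeats along a branch, we may replace the upper subtree by the lower one without increasing the value of the root. Trees of depth less than $2n$ therefore suffice, and $(X,Y)$ is stationary.

The conditions \eqref{eq:fixed} say exactly that a pair lies below the initial labels and is stationary. Since \eqref{eq:labels} is monotone, every such pair lies below all iterates. The remaining claims follow by induction over the $2n$ steps.
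\end{proof}

\begin{lemma}\label{lem:upper}
Suppose Assumption~\ref{ass} holds and $\Phi<\infty$. Let $\gamma_i:=\sqrt{X_i/Y_i}$. There is $c\geq1$, depending only on $V$, such that
\begin{equation}\label{eq:diss}
\|\xi\|_\gamma^2\leq c\,\Phi\bigl(\langle x,a\rangle+\dist_\gamma(\xi,W_\cH)^2\bigr)\qquad\forall\xi=(x,a)\in\cK_\cH.
\end{equation}
\end{lemma}
\begin{proof}
Let $\mathcal E$ denote the bracket in \eqref{eq:diss}, and let $(x',a')$ be the nearest point of $W_\cH$. Since $X_iY_i\geq1$,
\begin{equation}\label{eq:err}
\|x_i-x_i'\|^2\leq\gamma_i\mathcal E\leq X_i\mathcal E,\qquad\|a_i-a_i'\|^2\leq\mathcal E/\gamma_i\leq Y_i\mathcal E.
\end{equation}
We claim that there are constants $c_m$, depending only on $V$ and $m$, such that $\|x_j\|^2\leq c_mX_j^m\mathcal E$ and $\|a_j\|^2\leq c_mY_j^m\mathcal E$ whenever the label is finite. For $m=0$ this follows from \eqref{eq:four}, because $0\leq\langle x_j,a_j\rangle\leq\mathcal E$.

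Suppose the claim holds for $m$. If $X_j^{m+1}=M_j^2Y_j^m$, use $\|x_j\|\leq M_j\|a_j\|$. Otherwise $X_j^{m+1}=\max_{i\in I}X_i^m$ for some $I$ with $j\in\cl I$. On $V$, and hence on $V_\cH$, the $j$th block is a fixed linear function of the blocks in $I$. So, for some $c'$ depending only on $V$,
\[
\|x_j\|\leq\|x_j-x_j'\|+c'\sum_{i\in I}\bigl(\|x_i\|+\|x_i-x_i'\|\bigr).
\]
By \eqref{eq:err} and the induction hypothesis, each norm on the right is at most a constant times $(X_j^{m+1}\mathcal E)^{1/2}$. The argument for $a_j$ is symmetric, which proves the claim. Taking $m=2n$ gives $\|\xi\|_\gamma^2\leq2c_{2n}\sum_j\sqrt{X_jY_j}\,\mathcal E\leq2nc_{2n}\Phi\mathcal E$.
\end{proof}

\begin{lemma}\label{lem:lower}
There is $b\geq1$, depending only on $V$, with the following property. If Assumption~\ref{ass} holds and all parameters are at least $b$, then $\kappa_*\geq\Phi/(2nb^{4n+1})$.
\end{lemma}
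\begin{proof}
We first fix finitely many vectors that depend only on $V$. For each $I$ and each $j\notin\cl I$, choose $v^{I,j}\in V$ that vanishes on $I$ and whose $j$th block has norm one. Choose $w^{I,j}\in V^\perp$ in the same way for $j\notin\cl^\perp I$.

Next, the vectors $(\langle x_i,a_i\rangle)_{i\in[n]}$, with $(x,a)\in W_\cH$ and $\cH$ arbitrary, form a linear subspace of $\R^n$. Indeed, we may take direct sums and multiply $a$ by scalars. If $h\in\R^n$ is orthogonal to this subspace, then $(h_ix_i)_i\in V$ for all $x\in V$. Taking polynomials in this diagonal map shows that $V$ is invariant under the projection onto each level set of $h$. By indecomposability, $h$ is constant. The subspace therefore contains every vector with coordinate sum zero. For each $l\in[n]$, fix $\omega^l\in W_{\R^{2d}}$ whose blockwise inner products equal $1$ for $i\neq l$ and $1-n$ for $i=l$.

Let $(\tilde X,\tilde Y)\in[1,\infty)^{2n}$ satisfy the two closure conditions in \eqref{eq:fixed}, and let $l$ attain $\tilde\Phi:=\max_j(\tilde X_j\tilde Y_j)^{1/2}$. Put $I_j=\{i:\tilde X_i<\tilde X_j\}$ and $I_j'=\{i:\tilde Y_i<\tilde Y_j\}$. Over $\cH=\R^{2d}\oplus\R^n\oplus\R^n$, form
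\[
\eta=(x,a):=\omega^l\oplus\bigoplus_j\bigl(\tilde X_j^{1/2}v^{I_j,j},0\bigr)\oplus\bigoplus_j\bigl(0,\tilde Y_j^{1/2}w^{I_j',j}\bigr)\in W_\cH.
\]
The vector $v^{I_j,j}$ contributes to block $i$ only if $\tilde X_j\leq\tilde X_i$, and likewise for $w^{I_j',j}$. Since all labels are at least one, there is $b\geq1$ depending only on $V$ such that
\begin{equation}\label{eq:sizes}
\tilde X_i\leq\|x_i\|^2\leq b\tilde X_i,\qquad\tilde Y_i\leq\|a_i\|^2\leq b\tilde Y_i.
\end{equation}
The blockwise inner products of $\eta$ are those of $\omega^l$. Obtain $\xi$ from $\eta$ by reflecting $a_l$ in the hyperplane $x_l^\perp$. This preserves \eqref{eq:sizes} and makes every blockwise inner product at least $1$. For every $\gamma$,
\begin{equation}\label{eq:reflect}
\|\xi-\eta\|_\gamma=\frac{2(n-1)}{\|x_l\|\,\|a_l\|}\sqrt{\gamma_l}\,\|a_l\|\leq\frac{2n}{\tilde\Phi}\|\xi\|_\gamma.
\end{equation}

Suppose now that all parameters are finite and at least $b$. Let $(\tilde X,\tilde Y)$ be the labels for the parameters divided by $b$. By \eqref{eq:fixed} and \eqref{eq:sizes},
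\[
\mu_i\|x_i\|^2\leq b\mu_i\tilde X_i\leq1,\qquad\|a_i\|^2\leq b(L_i/b)^2\tilde X_i\leq L_i^2\|x_i\|^2.
\]
The other two inequalities in \eqref{eq:four} are checked symmetrically, so $\xi\in\cK_\cH$. Then \eqref{eq:reflect} and Lemma~\ref{lem:labels} give $\kappa_*\geq\tilde\Phi/(2n)\geq\Phi/(2nb^{4n+1})$.

If some parameters are infinite, replace them by a finite $t\geq b$. This shrinks the cones and so cannot increase $\kappa_*$. Let $t\to\infty$ and use the continuity of $\Phi$.
\end{proof}

\begin{theorem}\label{thm:formula}
Let $V$ be indecomposable and $n\geq2$. There are constants $b,c\geq1$, depending only on $V$, such that the following hold for the hypotheses \eqref{eq:four} whenever all parameters lie in $[b,\infty]$.
\begin{enumerate}[(i)]
\item $\Phi/c\leq\kappa_*\leq c\,\Phi$.
\item If $\Phi<\infty$, then $T_{\rm DR}$ with stepsizes $\gamma_i=\sqrt{X_i/Y_i}$ has contraction factor at most $1-1/(c\Phi)$, while $\rho_*\geq1-4c/\Phi$.
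\end{enumerate}
\end{theorem}
\begin{proof}
The first inequality in (i) is Lemma~\ref{lem:lower}. For the rest we may assume $\Phi<\infty$. Normalize with the stated stepsizes. For $\xi=(x,a)$, the Cauchy--Schwarz inequality gives
\[
\langle x,a\rangle=\langle\Pi x,\Pi a\rangle+\langle\Pi^\perp x,\Pi^\perp a\rangle\leq\|\xi\|\dist(\xi,W_\cH).
\]
Since also $\dist(\xi,W_\cH)\leq\|\xi\|$, \eqref{eq:diss} yields $\kappa(\gamma)\leq2c\Phi$. In the notation of Lemma~\ref{lem:ident}, the relations \eqref{eq:T}, \eqref{eq:z} and \eqref{eq:diss} give
\[
\|T_{\rm DR}(z)-T_{\rm DR}(\bar z)\|^2=\|z-\bar z\|^2-2\langle x,a\rangle-\dist(\Delta,W_\cH)^2\leq\Bigl(1-\frac1{2c\Phi}\Bigr)\|z-\bar z\|^2.
\]
Enlarging $c$ proves (i) and the contraction bound. The bound on $\rho_*$ follows from (i) and Theorem~\ref{thm:main}.
\end{proof}

Whether $\Phi$ is finite depends only on which hypotheses are present. A \emph{placement} consists of the sets $\sS,\sC,\sL,\sM\subseteq[n]$ of operators assumed, respectively, to be strongly monotone, to be cocoercive, to be Lipschitz, and to have a Lipschitz inverse. By \eqref{eq:labels}, the sets $I=\{j:X_j<\infty\}$ and $I'=\{j:Y_j<\infty\}$ form the smallest pair with
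\begin{equation}\label{eq:closure}
I=\cl I\supseteq\sS\cup(\sM\cap I'),\qquad I'=\cl^\perp I'\supseteq\sC\cup(\sL\cap I).
\end{equation}
Call the placement \emph{complete} if $I=I'=[n]$.

\begin{corollary}\label{cor:dichotomy}
Let $V$ be indecomposable, let $n\geq2$, and fix a placement.
\begin{enumerate}[(i)]
\item If the placement is complete, then $T_{\rm DR}$ is a contraction for all values of the constants, all stepsizes and all $\cH$.
\item Suppose it is not complete, and that its finite parameters are at least the threshold $b$ of Theorem~\ref{thm:formula}. For every deterministic method and every positive sequence $\epsilon_k\to0$, there is an instance over $\ell^2$ with a unique solution $\xi^*$ such that $\|\xi^k-\xi^*\|\geq\epsilon_k$ for all $k$.
\end{enumerate}
\end{corollary}
\begin{proof}
(i): Weaken the constants until all parameters are at least $b$. Then apply Theorem~\ref{thm:formula} and Proposition~\ref{prop:equiv}.

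(ii): Replace the infinite parameters by a finite $t\geq b$. By Theorem~\ref{thm:formula} and Lemma~\ref{lem:labels}, the resulting subcones have finite condition numbers, which tend to infinity with $t$. Lemma~\ref{lem:chain} therefore gives uniquely solvable chains in the original class with $\rho$ arbitrarily close to one.

Let $\bar\epsilon=\max_k\epsilon_k$. For $m\geq1$, choose such a chain with a solution of norm $2^{2-m}\bar\epsilon$, and with $\rho^k\geq\frac12$ for the finitely many $k$ such that $\epsilon_k>2^{-m}\bar\epsilon$. By Lemma~\ref{lem:sum}, the direct sum of these instances is an instance with a unique solution $\xi^\circ$. It is a chain once the summands in the same position are grouped together. Given $k$, choose $m$ with $2^{-m}\bar\epsilon<\epsilon_k\leq2^{1-m}\bar\epsilon$. The $m$th chain alone gives $\|(\Id-Q_k)\xi^\circ\|\geq2^{1-m}\bar\epsilon\geq\epsilon_k$. Now apply Lemma~\ref{lem:resist}.
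\end{proof}

\section{Applications: Sums and Infimal Convolutions}\label{s:appl}
We first return to Example~\ref{ex:intro}(a) with $n\geq2$. For $\theta\in(0,1)$, the Malitsky--Tam operator on $\cH^{n-1}$ is $T_{\rm MT}(z)=z+\theta(x_{i+1}-x_i)_{i<n}$, where
\[
x_1=J_{A_1}(z_1),\qquad x_i=J_{A_i}(z_i+x_{i-1}-z_{i-1})\quad(1<i<n),\qquad x_n=J_{A_n}(x_1+x_{n-1}-z_{n-1}).
\]
It turns out to contract under exactly the same hypotheses as the product-space operator.

\begin{proposition}\label{prop:MT}
For the diagonal coupling and any admissible cones, $T_{\rm MT}$ is a contraction on every instance over every $\cH$ if and only if $T_{\rm DR}$ is.
\end{proposition}
\begin{proof}
Let $a_i\in A_i(x_i)$ be the input of the $i$th resolvent minus $x_i$. Then
\begin{equation}\label{eq:MT}
z_i=x_i+a_1+\dots+a_i\quad(i<n),\qquad a_1+\dots+a_n=x_1-x_n.
\end{equation}
For two inputs $z,\bar z$, put $\Delta=(x-\bar x,a-\bar a)$ and $r^2=\sum_{i<n}\|(x_i-\bar x_i)-(x_{i+1}-\bar x_{i+1})\|^2$. By \cite[Lemma~4.3]{MT} (see also \cite[Lemma~3.2]{ST}),
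\[
\|T_{\rm MT}(z)-T_{\rm MT}(\bar z)\|^2\leq\|z-\bar z\|^2-\theta(1-\theta)r^2.
\]
By \eqref{eq:MT}, $\|z-\bar z\|\leq c\|\Delta\|$ and $\dist(\Delta,W_\cH)\leq cr$, with $c$ depending only on $n$. If $\kappa_*<\infty$, then $\|z-\bar z\|\leq c^2\kappa(1,\dots,1)\,r$, so $T_{\rm MT}$ is a contraction.

If $\kappa_*=\infty$, some instance has two solutions. Each gives a fixed point of $T_{\rm MT}$ through \eqref{eq:MT}. These fixed points differ, since $z$ determines $(x,a)$. Proposition~\ref{prop:equiv} completes the proof.
\end{proof}

In the next two corollaries, a placement is understood to include the following implications, all of which hold for monotone operators:
\begin{equation}\label{eq:sat}
\sS\subseteq\sM,\qquad\sC\subseteq\sL,\qquad\sS\cap\sL\subseteq\sC,\qquad\sC\cap\sM\subseteq\sS.
\end{equation}

\begin{corollary}\label{cor:sums}
For a sum of $n\geq2$ operators, a placement is complete if and only if one of the following holds.
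\begin{enumerate}[(a)]
\item Some operator is strongly monotone, and at least $n-1$ are Lipschitz.
\item Some operator has a Lipschitz inverse, and at least $n-1$ are cocoercive.
\end{enumerate}
\end{corollary}
\begin{proof}
Here $\cl I=[n]$ for $I\neq\emptyset$. Also, $\cl^\perp I'=[n]$ if $|I'|\geq n-1$, and $\cl^\perp I'=I'$ otherwise. If $\sS\neq\emptyset$, then $I=[n]$ and $I'=\cl^\perp\sL$, so completeness is equivalent to (a). Suppose $\sS=\emptyset$. If $|\sC|<n-1$, the pair $(\emptyset,\sC)$ satisfies \eqref{eq:closure} by \eqref{eq:sat}. Otherwise $I'=[n]$ and $I=\cl\sM$, which gives (b).
\end{proof}

Both conditions in \cite[Theorem~3.6]{ST} are cases of (a). In particular, the product-space Douglas--Rachford algorithm converges linearly under either of them.

For Example~\ref{ex:intro}(b) with $p,q\geq1$, the coupling is indecomposable. To see this, project the vectors that have $Cu\neq0$ and a single nonzero $y_j$. Consider the following conditions.
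\begin{itemize}
\item[(P)] Some $A_i$ is strongly monotone; or $C$ is injective and all $B_j$ are strongly monotone.
\item[(D)] Some $B_j$ is cocoercive; or $C$ is surjective and all $A_i$ are cocoercive.
\item[(P$'$)] Some $A_i$ has a Lipschitz inverse and at least $p-1$ of the $A_i$ are cocoercive; or $C$ is injective and all $B_j$ have Lipschitz inverses.
\item[(D$'$)] Some $B_j$ is Lipschitz and at least $q-1$ of the $B_j$ are strongly monotone; or $C$ is surjective and all $A_i$ are Lipschitz.
\end{itemize}

\begin{corollary}\label{cor:PD}
A placement for \eqref{eq:PD} is complete if and only if both of the following hold.
\begin{enumerate}[(i)]
\item At least $p-1$ of the $A_i$ are Lipschitz, and at least $q-1$ of the $B_j$ have Lipschitz inverses.
\item One of the pairs \textup{(P, D)}, \textup{(P, D$'$)}, \textup{(P$'$, D)} holds.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $I_A$ and $I_B$ index the two families of operators. If $I$ meets $I_A$, then $\cl I$ is obtained by adding $I_A$, and by adding $I_B$ as well when $|I\cap I_B|\geq q-1$. If $I\subseteq I_B$, then $\cl I=I$, except that $\cl I_B=[n]$ when $C$ is injective. The description of $\cl^\perp$ is obtained by exchanging the two families and replacing $C$ by $C^*$.

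We claim that the smallest pair in \eqref{eq:closure} has $I_A\subseteq I$ and $I_B\subseteq I'$ exactly when (ii) holds. Condition (P) gives $I_A\subseteq I$, after which either (D) or (D$'$) gives $I_B\subseteq I'$. The case (P$'$, D) is symmetric. Conversely, suppose (ii) fails. If neither (P) nor (D) holds, then $(\sS,\sC)$ satisfies \eqref{eq:closure} by \eqref{eq:sat}, and $\sS\cap I_A=\emptyset$. If (P) holds, then (D) and (D$'$) fail, so $(\cl(I_A\cup\sS),\sL\cap I_A)$ satisfies \eqref{eq:closure} and its second member misses $I_B$. The case in which (D) holds is symmetric. This proves the claim.

Under (ii), we therefore have $I=\cl(I_A\cup\sM)$ and $I'=\cl^\perp(I_B\cup\sL)$. Both equal $[n]$ exactly when (i) holds.
\end{proof}

\begin{example}
Consider the hypotheses of \cite[Assumption~4.1]{ST}, with $C$ a nonzero matrix and $p,q\geq2$. Thus the convex functions $f_1,\dots,f_{p-1}$ are $\alpha$-smooth, $f_p$ is $\sigma$-strongly convex, $g_1,\dots,g_{q-1}$ are $\tau$-strongly convex, and $g_q$ is convex and $\lambda$-smooth. Rule \eqref{eq:labels} gives the following labels, which satisfy \eqref{eq:fixed}:
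\[
\begin{array}{c|cccc}
&f_i\ (i<p)&f_p&g_j\ (j<q)&g_q\\\hline
X&1/\sigma&1/\sigma&1/\tau&\max\{1/\sigma,1/\tau\}\\
Y&\alpha&\max\{\alpha,\lambda\}&\lambda&\lambda
\end{array}
\]
Hence $\Phi=\sqrt{\max\{\alpha/\sigma,\lambda/\sigma,\lambda/\tau\}}$. For fixed $C,p,q$ and sufficiently large $\alpha,\lambda,1/\sigma,1/\tau$, Theorem~\ref{thm:formula} and Remark~\ref{rem:convex} show that $1/(1-\rho_*)$ has order $\Phi$ for this minimization problem. The Douglas--Rachford algorithm attains this order. Notice that the ratio $\alpha/\tau$ does not appear.
\end{example}

The familiar orders of complexity are $\sqrt{L/\mu}$ and $L/\mu$. Nesting sums and parallel sums produces arbitrarily high powers, and no deterministic method can avoid them.

\begin{example}
Let $n=2m\geq4$ and consider
\[
0\in\Bigl(\bigl(\cdots\bigl(((A_1+A_2)\Box A_3)+A_4\bigr)\cdots\Box A_{n-1}\bigr)+A_n\Bigr)(u).
\]
This is \eqref{eq:P} with the indecomposable coupling
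\[
V=\Bigl\{x:x_{2k}=\sum_{l\leq k}x_{2l-1}\ \forall k\Bigr\},\qquad V^\perp=\Bigl\{a:a_{2k-1}=-\sum_{l\geq k}a_{2l}\ \forall k\Bigr\}.
\]
Put $L=t$ and $\mu=1/t$ with $t>1$. Assume that $A_1$ is $\mu$-strongly monotone, and that $A_1,A_2,A_4,\dots,A_{n-2}$ and $A_3^{-1},A_5^{-1},\dots,A_{n-1}^{-1}$ are $L$-Lipschitz. Propagating from $A_1$ gives
\[
X_{2k-1}=X_{2k}=t^{4k-3}\quad(1\leq k\leq m),\qquad Y_{2k}=Y_{2k+1}=t^{4k-1}\quad(1\leq k<m),
\]
together with $Y_1=t^3$ and $Y_n=Y_{n-1}$. These values satisfy \eqref{eq:fixed}, because $\cl$ fixes $\{1,\dots,2k\}$ for $1\leq k<m$ and $\cl^\perp$ fixes $\{1,\dots,2k+1\}$ for $1\leq k<m-1$. They are therefore the final labels, and $\Phi=t^{2n-4}$. For fixed $n$ and $t\to\infty$, Theorem~\ref{thm:formula} gives
\[
\frac1{1-\rho_*}=\Theta\bigl((L/\mu)^{n-2}\bigr).
\]
\end{example}

\section{Conclusions}\label{s:concl}
For inclusions of the form \eqref{eq:P} under homogeneous quadratic hypotheses, uniqueness of the primal-dual solution on all instances already forces the product-space Douglas--Rachford operator to be a contraction. When this happens, tuned stepsizes and restarts give a gap $1-\rho$ per parallel round that is within an absolute factor of the best dimension-free gap of any deterministic method. For indecomposable couplings and the four standard hypotheses, a propagation rule decides whether linear convergence is guaranteed. For large parameters it also gives the optimal order and stepsizes that attain it.

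We have not determined the exact constant in the optimal rate, nor a tight factor for the particular primal-dual algorithm of \cite{ST}. Our lower bounds concern deterministic methods and the full pair $(x,a)$. Extending them to randomized methods, or to the primal error alone, would require further arguments. It would also be useful to know whether near-optimal stepsizes can be learned during the iteration when the constants are unknown.

\end{document}
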